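# One-Sided Interference Channels with Imperfectly Entangled Transmitters: The Exact Worst-Case Rate Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity region of a classical interference channel with entangled transmitters is defined by optimizing over all shared states. This paper asks what is lost when the transmitters instead hold unlimited copies of one finite-dimensional state $\rho$, pure or mixed. On every one-sided channel, the undisturbed link keeps its rate and the disturbed link keeps a fraction $\kappa$ of its rate, where $\kappa$ is a limiting fidelity of state conversion without communication. We construct channels, depending on $\rho$, which show that no larger constant is valid. We evaluate $\kappa$ for all entangled pure states and all two-qubit states, and characterize the states for which it vanishes. Measured against perfect EPR pairs, dephased pairs of visibility $\mu$ have $\kappa=\mu^2$, whereas any nonzero depolarizing noise gives $\kappa=0$.

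## I. Introduction

Entanglement between transmitters can raise the rates of a classical network. Quek and Shor [2] studied this effect for the interference channel (IC), and it was developed for the multiple access channel in [3]–[5]. Hawellek, Mohan, Aghaee and Deppe [1] gave inner and outer bounds for the general IC, together with an example in which the sum-rate rises from at most 3.02 to 3.17 bits. Their bounds take a union over all shared states. They show that pure states suffice, and they leave the effect of noisy entanglement open.

A real source emits copies of one state, and transmitters that cannot communicate cannot run a distillation protocol on them. In non-local games, the choice of state is known to matter. Maximally entangled states can be suboptimal [7]–[10]. Copies of pure states are ordered, both for local conversion and for game values, by the group generated by their Schmidt ratios [11]. This is related to the classification of embezzlers in [12]. For mixed states, obstructions to local conversion were found in [13], [14], and games with noisy EPR pairs were studied in [15], [16].

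We prove that a conversion fidelity is exactly the worst-case fraction of the rate that survives on a one-sided IC, and we compute this fidelity. To our knowledge, the earlier works give neither this identity nor the constants below. In particular, for every full-rank state there is a channel on which unlimited copies add almost nothing to the classical sum capacity, while perfect EPR pairs almost double it. No larger factor is possible.

Section II contains the definitions and Section III the known results that we use. Section IV states the main results, and Section V constructs the channel. The proofs occupy Sections VI to X, and Section XI concludes.

## II. Definitions

### A. Basic Definitions

All quantum systems are finite-dimensional, and $\log$ has base two. Transmitter $k$ holds the system $E_k$, and $E_0$ denotes a purifying system held by neither transmitter.

The Schmidt coefficients of a pure state $\psi=\sum_i\sqrt{p_i}\,|ii\rangle$ are the nonzero $p_i$. The state is *flat* if they are all equal, and $\Phi_d$ is the flat state of rank $d$. Let $G(\psi)$ be the closed subgroup of $\mathbb R$ generated by the numbers $\ln(p_i/p_j)$. We put $T_\psi=\infty$, $T$ or $0$ according as $G(\psi)$ is $\{0\}$, $T\mathbb Z$ with $T>0$, or $\mathbb R$. The random variable $S_\psi$ equals $-\ln p_i$ with probability $p_i$.

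**Definition 1.** For a state $\rho$ and a pure state $\varphi$, let
$$f(\rho,\varphi)=\sup_{m,\Lambda_1,\Lambda_2}\langle\varphi|(\Lambda_1\otimes\Lambda_2)(\rho^{\otimes m})|\varphi\rangle,\qquad \kappa(\rho,\varphi)=\inf_n f(\rho,\varphi^{\otimes n}),$$
where $\Lambda_k$ is a local quantum channel of transmitter $k$. The sequence in the infimum is non-increasing.

**Definition 2.** A state $\rho$ has a *common bit* if there are local projectors $P,P'$ with $(P\otimes 1)\rho=(1\otimes P')\rho$ and $0<\mathrm{Tr}[(P\otimes1)\rho]<1$.

It *contains a tilted pair* if there are local instruments on one copy whose outcomes always agree, such that some outcome of positive probability leaves a pure two-qubit state that is not flat.

### B. Interference Channel with a Fixed State

We use the codes of [1] for a discrete memoryless IC $P_{Y_1,Y_2|X_1,X_2}$. Transmitter $k$ measures $E_k$ with a POVM chosen by its uniform message $M_k$ and sends the outcome $X_k^n$. Receiver $k$ estimates $M_k$ from $Y_k^n$, and both average error probabilities must vanish.

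The capacity region is denoted by $\mathcal C$ without a shared state and by $\mathcal C_{\rm ET}$ with an arbitrary one. It is denoted by $\mathcal C_\rho$ when the shared state must be $\rho^{\otimes m}$, with no limit on $m$. The IC is *one-sided* if the distribution of $Y_1$ depends only on $x_1$.

A *game* is a set $\mathscr G\subseteq(\mathcal Q\times\mathcal A)^2$ of winning pairs of questions and answers, played with independent uniform questions. Its value $\omega_\rho(\mathscr G)$ is the supremum of the winning probability over all $m$ and all local POVMs on $\rho^{\otimes m}$.

## III. Known Bounds and Tools

The first lemma is a standard no-signaling bound; compare [6].

**Lemma 1.** For every IC, $\mathcal C_{\rm ET}\subseteq2\,\mathcal C$.

*Proof.* Since $M_1$ is independent of $X_2^n$, we have $I(M_1;Y_1^n)\le\sum_iI(X_{1,i};Y_{1,i}|X_{2,i})$. Hence $R_1$ is at most the capacity of link 1 under the best constant input $x_2$. The same holds for $R_2$, and time sharing achieves half of both capacities. ∎

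**Lemma 2** (see [11], [12]). If $\psi,\varphi$ are pure, $\psi$ is entangled and $G(\varphi)\subseteq G(\psi)$, then $f(\psi,\varphi)=1$.

A proof is included in the appendix.

**Lemma 3** (parallel self-testing [17]). Let $\varphi$ be a product of $n$ entangled pure two-qubit states. Let $\pi^*$ be the joint distribution of the $n$-bit questions and answers when the questions are independent and uniform, and the optimal tilted CHSH measurements are applied to each pair. For every $\varepsilon>0$ there is a $\delta>0$ with the following property. If local projective measurements on a state produce a distribution within $\delta$ of $\pi^*$ in $\ell_1$, then local channels map that state to one of fidelity at least $1-\varepsilon$ with $\varphi$.

The state in Lemma 3 may be mixed, as noted in [17, Sec. 3.1]. See [18] for the removal of purity assumptions in general.

We use three further facts. First, let vectors $u,v\in\mathcal H\otimes\mathcal H'$ have marginals $\sigma,\tau$ on $\mathcal H$. Uhlmann's theorem and the Powers–Størmer inequality give a unitary $U$ on $\mathcal H'$ with
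$$\|Uu-v\|^2\le\|\sigma-\tau\|_1. \tag{1}$$

Second, let $\tau_w\ge0$ be operators whose sum $\tau$ has trace at most one. Let $g^2$ be the maximum of $\sum_w\mathrm{Tr}[T_w\tau_w]$ over POVMs $\{T_w\}$. For a uniformly random function $h$ into $\mathcal Q$, the leftover hash lemma [19], [20] states that
$$\mathbb E_h\sum_q\Big\|\sum_{w:h(w)=q}\tau_w-\frac{\tau}{|\mathcal Q|}\Big\|_1\le g\sqrt{|\mathcal Q|}. \tag{2}$$

Third, if $0\le N\le1$ and $\langle\varphi|N|\varphi\rangle\ge1-\varepsilon$, then $\|N\varphi-\varphi\|\le\sqrt\varepsilon$, and so
$$N\ge N|\varphi\rangle\langle\varphi|N\ge|\varphi\rangle\langle\varphi|-2\sqrt\varepsilon\,1. \tag{3}$$

By Lemma 2 and (3), both $\mathcal C_\varphi$ and $\kappa(\rho,\varphi)$ depend on an entangled pure state $\varphi$ only through $G(\varphi)$. If $G(\varphi)=\mathbb R$, then $\mathcal C_\varphi=\mathcal C_{\rm ET}$, because the state of any code can be purified at transmitter 1. We write $\kappa_{\rm ET}(\rho)$ for $\kappa(\rho,\varphi)$ in this case, and $\kappa_{\rm EPR}(\rho)$ for $\kappa(\rho,\Phi_2)$.

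## IV. Main Results

Throughout this section, $\rho$ is any state, $\varphi$ is an entangled pure state, and $\kappa=\kappa(\rho,\varphi)$.

### A. Inner Bound

**Theorem 4.** For every IC, $(R_1,R_2)\in\mathcal C_\varphi$ implies $(\kappa R_1,\kappa R_2)\in\mathcal C_\rho$. If the IC is one-sided, it implies $(R_1,\kappa R_2)\in\mathcal C_\rho$.

### B. Outer Bound

**Theorem 5.** For every $\rho$, $\varphi$ and $\varepsilon\in(0,1)$, there are an integer $L$ and a one-sided IC such that
$$(L,0)\in\mathcal C,\qquad (L,(1-\varepsilon)L)\in\mathcal C_\varphi,\qquad \mathcal C_\rho\subseteq\{R_1+R_2\le(1+\kappa+\varepsilon)L\}.$$
Hence $\kappa$ is the largest constant for which the one-sided statement of Theorem 4 holds.

*Remark 1.* Consider the ratio of the sum capacity with $\rho$ to that with $\varphi$. By Lemma 1 and Theorems 4 and 5, its infimum over all ICs lies between $\max\{\kappa,\frac12\}$ and $\frac{1+\kappa}2$. It is exactly $\frac12$ when $\kappa=0$.

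### C. Evaluation of the Constant

Let
$$F(T)=\frac{\tanh(T/4)}{T/4},\qquad F(0)=1,\qquad F(\infty)=0.$$

**Theorem 6.** For entangled pure states $\psi$ and $\varphi$, with the convention $0/0=1$,
$$\kappa(\psi,\varphi)=\frac{F(T_\psi)}{F(T_{\psi\otimes\varphi})}.$$
In particular, $\kappa_{\rm ET}(\psi)=F(T_\psi)$.

For $0<p<1$ and $|\mu|\le1$, the dephased pair of visibility $\mu$ is
$$\rho_{p,\mu}=p|00\rangle\langle00|+(1-p)|11\rangle\langle11|+\mu\sqrt{p(1-p)}\,\big(|00\rangle\langle11|+|11\rangle\langle00|\big).$$

**Theorem 7.**

(a) $\kappa_{\rm ET}(\rho)>0$ if and only if $\rho$ contains a tilted pair. If it contains none, then $\kappa(\rho,\varphi)=0$ for every non-flat $\varphi$.

(b) If $\rho$ has no common bit, then $\kappa(\rho,\varphi)=0$ for every entangled pure $\varphi$.

(c) For $0\le\mu<1$, we have $\kappa_{\rm EPR}(\rho_{p,\mu})=\mu^2$ and $\kappa_{\rm ET}(\rho_{p,\mu})=0$.

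Part (b) covers all full-rank states. It also covers an EPR pair with one half exposed to erasure or amplitude damping of any nonzero strength.

For two qubits, the projectors of a common bit have rank one, so a state with a common bit equals some $\rho_{p,\mu}$ up to local unitaries. Table I is therefore complete.

**Table I. All two-qubit states, up to local unitaries**

| State | $\kappa_{\rm EPR}$ | $\kappa_{\rm ET}$ |
|---|---|---|
| Pure, with Schmidt coefficients $p>1-p>0$ | $1$ | $F\big(\ln\frac p{1-p}\big)$ |
| EPR pair | $1$ | $0$ |
| $\rho_{p,\mu}$ with $0\le\mu<1$ | $\mu^2$ | $0$ |
| Any other state | $0$ | $0$ |

*Remark 2.* The pure state with $p=0.9$ has $\kappa_{\rm ET}=1/\ln3\approx0.91$. As $p\downarrow\frac12$, the constant tends to one, although it is zero at $p=\frac12$.

## V. Channel Example

### A. A Game That Measures Fidelity

Self-testing constrains only nearly optimal strategies. The following game constrains strategies at every winning probability.

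**Lemma 8.** Let $\varphi$ be a product of entangled pure two-qubit states, and let $\varepsilon>0$. There is a game with $\omega_\varphi\ge1-\varepsilon$ and $\omega_\rho\le f(\rho,\varphi)+\varepsilon$ for every state $\rho$.

### B. Channel Model and Capacity Results

In the game channels of [1], [3], the transmitters choose their own questions, so they can avoid the hard ones at a small cost in rate. Here the channel derives the questions by hashing the data.

Fix a game $\mathscr G$ and let $\mathcal W=\{0,1\}^L$. A *seed* is a pair $s=(h_1,h_2)$ of functions $\mathcal W\to\mathcal Q$. An input $x_k=(w_k,\alpha_k)$ consists of a word $w_k\in\mathcal W$ and a table $\alpha_k$ that assigns an answer to every seed. In each use, the channel draws a uniform seed and computes $Z_k=(h_k(w_k),\alpha_k(s))$. Its outputs are
$$Y_1=w_1,\qquad Y_2=\begin{cases}w_2&\text{if }(Z_1,Z_2)\in\mathscr G,\\ \text{erasure}&\text{otherwise.}\end{cases}$$

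**Theorem 9.** For this channel and every state $\rho$,
$$(L,\omega_\rho L)\in\mathcal C_\rho\subseteq\{R_1+R_2\le(1+\omega_\rho+o(1))L\}.$$
The term $o(1)$ vanishes as $L\to\infty$ and depends otherwise only on $|\mathcal Q|$ and $|\mathcal A|$.

Theorem 5 follows from these two statements. Replace $\varphi$ by a product of one or two entangled two-qubit states with the same group. Choose $n$ with $f(\rho,\varphi^{\otimes n})\le\kappa+\varepsilon/3$. Take the game of Lemma 8 for $\varphi^{\otimes n}$ and $\varepsilon/3$, and apply Theorem 9 to both $\rho$ and $\varphi$ with $L$ large.

## VI. Proof of Theorem 4 (Inner Bound)

Take a code of length $n$ that uses $\varphi^{\otimes m}$ and has error probabilities at most $\varepsilon<1$. From copies of $\rho$, the transmitters prepare a state of fidelity at least $\kappa-\varepsilon$ with $\varphi^{\otimes m}$, and they run the code on it.

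The success probability of each receiver is the expectation of an operator $0\le N\le1$. By (3), it is at least $\kappa-3\sqrt\varepsilon$. Fano's inequality gives
$$I(M_k;\hat M_k)\ge(\kappa-3\sqrt\varepsilon)\,nR_k-1.$$
Repetition on fresh copies creates a memoryless IC from $(M_1,M_2)$ to $(\hat M_1,\hat M_2)$. Treating interference as noise achieves these two mutual informations simultaneously [21]. Letting $n\to\infty$ and $\varepsilon\to0$ proves the first statement.

For a one-sided IC, we first modify the code. The error probability of receiver 1 is a function $e(m_1,x_1^n)$. Whenever the measured word has $e>\sqrt\varepsilon$, transmitter 1 sends instead a word that minimizes $e(m_1,\cdot)$. Receiver 1 then has average error at most $\sqrt\varepsilon+\varepsilon$ for *every* shared state.

Under $\varphi^{\otimes m}$, a replacement occurs with probability at most $\sqrt\varepsilon$, so receiver 2 has error at most $\sqrt\varepsilon+\varepsilon$. Applying the preceding argument to the modified code gives $(R_1,\kappa R_2)$. ∎

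## VII. Proof of Lemma 8 (The Game)

Let $\varphi$ consist of $n$ pairs, and let $\varepsilon<1$. By Lemma 3, choose $\delta$ such that distance at most $4\delta$ from $\pi^*$ implies fidelity at least $1-\varepsilon^2$.

Player $k$ receives $N$ independent uniform $n$-bit questions $Q_{k,i}$ and returns $n$-bit answers $A_{k,i}$. Put $Z_{k,i}=(Q_{k,i},A_{k,i})$ and $O_i=(Z_{1,i},Z_{2,i})$. Let $\pi_j$ be the empirical distribution of $O_1,\dots,O_j$. The players win if $\|\pi_N-\pi^*\|_1\le\delta$. By the law of large numbers, $\omega_\varphi\to1$ as $N\to\infty$.

Now consider any strategy on $\rho^{\otimes m}$. In this section, $o(1)$ refers to $N\to\infty$ and is uniform in the state and the strategy.

*1) Reduction to a few coordinates.* Permuting the coordinates with shared classical randomness makes the $O_i$ exchangeable and preserves the winning probability. Fix $c$ with $\sqrt{2^{4n}/c}\le\varepsilon\delta$. The variance bound for sampling without replacement gives $\mathbb E\|\pi_c-\pi_N\|_1\le\varepsilon\delta$. For the event $\mathscr E=\{\|\pi_c-\pi^*\|_1\le2\delta\}$, Markov's inequality yields
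$$\Pr(\text{win})\le\Pr(\mathscr E)+\varepsilon.$$

We may assume that $\Pr(\mathscr E)\ge\varepsilon$. For $i>c$, the law of $O_i$ given $\mathscr E$ is the conditional expectation of the empirical distribution of the last $N-c$ coordinates. It is therefore within $3\delta+2c/N$ of $\pi^*$.

*2) Inserting a question.* This step adapts a technique from parallel repetition [22], [23]. Purify the state and the shared randomness in $E_0$. Let the players prepare their questions in uniform superposition and measure coherently. This gives a vector $\Theta$ on $E_1E_2E_0$ in which $E_k$ contains registers for $Z_k^N$.

The questions $Q_{1,i}$ with $i>c$ are independent of each other and jointly independent of $Q_1^cE_2E_0$. Hence
$$\sum_{i>c}I(Q_{1,i};Z_1^cE_2E_0)\le H(A_1^c)\le cn,$$
and likewise for player 2. Fix an $i>c$ for which both terms are at most $2cn/(N-c)$.

Let $\Pi_{k,q}$ project onto $Q_{k,i}=q$. Apply Pinsker's inequality, and then apply (1) separately for each value of $Z_k^c$. This gives unitaries $U_{k,q}$ on $E_k$, commuting with the measurement of $Z_k^c$, such that
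$$\|U_{k,q}\Theta-2^{n/2}\Pi_{k,q}\Theta\|=o(1).$$
Operators of different players commute, and all these operators commute with the projector $\Pi_{\mathscr E}$ of the event $\mathscr E$. The unit vector $v=\Pi_{\mathscr E}\Theta/\sqrt{\Pr(\mathscr E)}$ therefore satisfies
$$\|U_{1,q}U_{2,q'}v-2^n\Pi_{1,q}\Pi_{2,q'}v\|=o(1).$$

*3) Extraction.* On question $q$, let player $k$ apply $U_{k,q}$ to $v$ and measure $A_{k,i}$. Up to $o(1)$, this strategy reproduces the law of $O_i$ given $\mathscr E$. For large $N$, it is within $4\delta$ of $\pi^*$.

Lemma 3 provides a product $V$ of local isometries with $\|(1-\Pi_\varphi)Vv\|\le\varepsilon$, where $\Pi_\varphi$ projects the output registers onto $\varphi$. Apply the same isometries to $\Theta$. Shared randomness only averages fidelities, so $\|\Pi_\varphi V\Theta\|^2\le f(\rho,\varphi)$. Thus
$$\sqrt{\Pr(\mathscr E)}=\langle V\Theta|Vv\rangle\le\sqrt{f(\rho,\varphi)}+\varepsilon.$$
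We conclude that $\Pr(\text{win})\le f(\rho,\varphi)+4\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

## VIII. Proof of Theorem 9 (The Channel)

For achievability, the transmitters fill each table entry by playing the game on fresh copies, with questions $h_1(w_1)$ and $h_2(w_2)$. For any fixed words, a random seed makes these questions independent and uniform. Link 2 thus becomes an erasure channel with success probability arbitrarily close to $\omega_\rho$. The rest of this section proves the converse.

### A. Reduction to One Channel Use

Purify a code as in Section VII, with the messages in superposition. We obtain a vector $\Theta$ on $E_1E_2E_0$ in which $E_k$ contains registers for $M_k$ and $X_k^n$. Classical variables below are obtained by measuring these registers. Since $M_1$ is independent of $E_2E_0$,
$$I(M_1;Y_1^n)\le H(W_1^n|E_2E_0)\le\sum_iH(W_{1,i}|E_2E_0). \tag{4}$$

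For link 2, fix the seeds and drop the index 2 from $W,Y,Z$. Put $\ell=\log|\mathcal Q\times\mathcal A|$ and $D=E_1E_0$. Let $D^*$ be $D$ after the projective measurement of $Z_1^n$. Let $D^{(i)}$ be $D$ after the projective measurement of $Z_{1,i}$ alone.

A projective measurement with $2^{n\ell}$ outcomes raises entropy by an amount between $0$ and $n\ell$. Hence, for every index set $I$,
$$H(W_I|D^*Z^n)-H(W_I|DZ^n)\le n\ell.$$
As in correlation rounding [24], let $I$ consist of $\lceil n/\sqrt L\rceil$ independent uniform indices, and expand by the chain rule. Some term is at most the average. So there is a set $I$ of at most $n/\sqrt L$ indices such that, with $U=(Z^n,W_I)$,
$$\frac1n\sum_i\Delta_i\le\ell\sqrt L,\qquad\Delta_i=H(W_i|D^*U)-H(W_i|DU).$$

The output $Y_i$ is a function of $W_i$, $Z_i$ and $Z_{1,i}$, and the last of these can be read from either $D^*$ or $D^{(i)}$. Data processing along $D\to D^{(i)}\to D^*$ gives
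$$\begin{aligned}H(Y_i|D^*U)&=H(W_i|D^*U)-H(W_i|D^*UY_i)\\&\le\Delta_i+H(W_i|D^{(i)}U)-H(W_i|D^{(i)}UY_i)\\&\le\Delta_i+H(Y_i|D^{(i)}Z_i).\end{aligned}$$
Since $M_2$ is independent of $D^*$,
$$I(M_2;Y^n)\le H(Y^nU|D^*)\le n\big(\ell+\sqrt L+\ell\sqrt L\big)+\sum_iH(Y_i|D^{(i)}Z_i). \tag{5}$$

The seeds are independent of $M_2$, so conditioning on them does not decrease the mutual information. By (4), (5) and Fano's inequality, it suffices to prove for each $i$ that
$$H(W_{1,i}|E_2E_0)+\mathbb E_s\,H(Y_{2,i}|D^{(i)}Z_{2,i})\le(1+\omega_\rho+o(1))L, \tag{6}$$
where $s$ is the seed at time $i$. We now fix $i$.

### B. Splitting the State

We split $\Theta$ into a part in which the word of transmitter 2 is unpredictable from $D$ and a part in which it has little entropy given $D$. The argument is an energy increment in the style of [25].

Let $\Pi_w$ project onto $W_{2,i}=w$. A *guess* is an operator $T=\sum_wT_w\otimes\Pi_w$ with $T_w\ge0$ on $D$ and $\sum_wT_w\le1$. Define
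$$g(u)=\max_T\langle u|T|u\rangle^{1/2},\qquad\mathcal B=\{v:\ |v\rangle\langle v|\le T\text{ for some guess }T\}.$$
The set $\mathcal B$ is compact and convex. Moreover $\max_{v\in\mathcal B}|\langle u|v\rangle|=g(u)$, as is seen by taking $v=Tu/\langle u|T|u\rangle^{1/2}$.

Call $N\otimes\Pi$ *admissible* if $N$ is a contraction on $D$ and $\Pi$ is a projector on $E_2$ that commutes with every $\Pi_w$. Admissible operators map $\mathcal B$ into itself, since $T_w$ can be replaced by $NT_wN^\dagger$.

Let $v_K$ be the point of $K\mathcal B$ nearest to $\Theta$, and put $u_K=\Theta-v_K$. Then $\mathrm{Re}\langle u_K|v_K\rangle=Kg(u_K)$, and therefore
$$\|u_{K/2}\|^2\ge\|u_K\|^2+2\,\mathrm{Re}\langle u_K|v_K-v_{K/2}\rangle\ge\|u_K\|^2+Kg(u_K).$$
Put $J=\lceil\sqrt L\rceil$ and sum over $K=2,4,\dots,2^J$. For one of these $K$, we obtain
$$\Theta=u+u',\qquad u'\in K\mathcal B,\qquad Kg(u)\le1/J,\qquad\|u\|^2+\|u'\|^2\le1.$$
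This splitting does not depend on the seed. It has three properties.

*1) Cross terms.* For every admissible $N\otimes\Pi$,
$$|\langle u|N\otimes\Pi|u'\rangle|\le Kg(u)\le1/J. \tag{7}$$

*2) Entropy.* Let $N\otimes\Pi$ be an admissible projector and let $\chi=(N\otimes\Pi)\Theta$. With the entropy evaluated in the normalized state,
$$\|\chi\|^2H(W_{2,i}|D)_\chi\le L\|(N\otimes\Pi)u\|^2+O(\sqrt L). \tag{8}$$

To see this, take a guess $T$ that witnesses $(N\otimes\Pi)u'\in K\mathcal B$. Let $P$ be its spectral projector for eigenvalues above $\lambda=(KJ)^{-2}$. Then $P=\sum_wP_w\otimes\Pi_w$ with $\sum_wP_w\le1/\lambda$, and
$$\|(1-P)\chi\|\le\|(N\otimes\Pi)u\|+1/J.$$
As a test on $W_{2,i}D$, the projector $P$ accepts with probability $t=\|P\chi\|^2/\|\chi\|^2$. If the word is replaced by an independent uniform one, it accepts with probability at most $2^{-L}/\lambda$. Data processing for the relative entropy gives
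$$L-H(W_{2,i}|D)_\chi\ge t\big(L-\log(1/\lambda)\big)-1.$$
Since $\log(1/\lambda)=O(\sqrt L)$, this proves (8).

*3) Simulation by a game strategy.* For a given seed, let $\Pi_{q,a}$ project onto $Z_{2,i}=(q,a)$. There are operators $B^q_a\ge0$ on $E_2$ with $\sum_aB^q_a\le1$ such that, for all contractions $N$ on $D$ and all $q,a$,
$$\Big|\langle u|N\otimes\Pi_{q,a}|u\rangle-\frac1{|\mathcal Q|}\langle\Theta|N\otimes B_a^q|\Theta\rangle\Big|\le\eta_s,\qquad\mathbb E_s\eta_s=o(1). \tag{9}$$

Indeed, let $\tau,\tau',\tau_q$ be the marginals on $D$ of $u$, $u'$ and $\sum_a\Pi_{q,a}u$. By (7), the marginal of $\Theta$ is within $2/J$ of $\tau+\tau'$ in trace norm. By (2), $\mathbb E_s\||\mathcal Q|\tau_q-\tau\|_1=o(1)$. Give transmitter 2 an extra qubit and put
$$\xi_q=\sqrt{|\mathcal Q|}\sum_a\Pi_{q,a}u\otimes|0\rangle+u'\otimes|1\rangle.$$
The marginal of $\xi_q$ on $D$ is $|\mathcal Q|\tau_q+\tau'$. Hence (1) gives isometries $V_q$ on $E_2$ with $\mathbb E_s\|V_q\Theta-\xi_q\|=o(1)$. The operators $B^q_a=V_q^\dagger(\Pi_{q,a}\otimes|0\rangle\langle0|)V_q$ satisfy (9).

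### C. The Bound for One Channel Use

Exchanging the roles of the transmitters gives a second splitting $\Theta=v+v'$, and operators $A^q_a$ on $E_1$. Let $\Pi^k_z$ project onto $Z_{k,i}=z$. Given both outcomes, $Y_{2,i}$ is constant if the game is lost and equals $W_{2,i}$ if it is won. By (8), the left side of (6) is at most
$$L\big(\|v\|^2+\mathbb E_s\Sigma_s\big)+O(\sqrt L),\qquad\Sigma_s=\sum_{(z,z')\in\mathscr G}\|\Pi^1_z\Pi^2_{z'}u\|^2.$$

Put $N_z=|\mathcal Q|^{-1}\sum_{(q,a):(z,(q,a))\in\mathscr G}B^q_a$, so that $0\le N_z\le1$. Write $\approx$ for equality up to a term whose absolute value has mean $o(1)$ over the seed. Applying (9) for transmitter 2 and then (7) for transmitter 1 gives
$$\Sigma_s\approx\sum_z\langle\Theta|\Pi^1_z\otimes N_z|\Theta\rangle\approx\sum_z\langle v|\Pi^1_z\otimes N_z|v\rangle+\sum_z\langle v'|\Pi^1_z\otimes N_z|v'\rangle.$$
The last sum is at most $\|v'\|^2\le1-\|v\|^2$. By (9) for transmitter 1, the sum before it satisfies
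$$\sum_z\langle v|\Pi^1_z\otimes N_z|v\rangle\approx\frac1{|\mathcal Q|^2}\sum_{((q,a),(q',a'))\in\mathscr G}\langle\Theta|A^q_a\otimes B^{q'}_{a'}|\Theta\rangle\le\omega_\rho.$$
The inequality holds because $\Theta$ arises from a purification of $\rho^{\otimes m}$ by local isometries, and the operators can be completed to POVMs. This proves (6). ∎

## IX. Proof of Theorem 6 (Pure States)

If $G(\varphi)\subseteq G(\psi)$, Lemma 2 gives $\kappa=1$. We treat the remaining cases.

*1) An overlap bound.* Let $\Gamma=G(\psi)$ and
$$\gamma(s)=\max\{2r-r^2:\ r=0\text{ or }2\ln r\in s+\Gamma\}.$$
Let $\Psi$ be any pure state with $G(\Psi)\subseteq\Gamma$. The fidelity with $\varphi^{\otimes n}$ after local channels equals $|\langle\varphi^{\otimes n}\otimes\chi|V\Psi\rangle|^2$, for a product $V$ of local isometries and some pure state $\chi$.

Let $P_i$ and $Q_i$ be the decreasingly ordered Schmidt coefficients of $\Psi$ and $\varphi^{\otimes n}\otimes\chi$, padded with zeros. By von Neumann's trace inequality, the fidelity is at most $\theta^2$, where $\theta=\sum_i\sqrt{P_iQ_i}$. With $r_i=\theta\sqrt{P_i/Q_i}$ for $Q_i>0$,
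$$\theta^2\le\sum_{i:Q_i>0}Q_i(2r_i-r_i^2)\le\sup_c\mathbb E\,\gamma(S_{\varphi^{\otimes n}}+c). \tag{10}$$
For the last step, note that each nonzero $r_i$ has $2\ln r_i\in-\ln Q_i+c+\Gamma$ with one constant $c$. The independent summand $S_\chi$ is absorbed by the supremum.

*2) Flat resource.* If $\Gamma=\{0\}$, then $\gamma(s)=\max\{0,2e^{s/2}-e^s\}$, and $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}\gamma$ is finite. For non-flat $\varphi$, the central limit theorem gives $\sup_c\Pr(S_{\varphi^{\otimes n}}\in[c,c+1])\to0$. So (10) tends to zero, uniformly over all flat $\Psi$.

*3) Lattice resource.* Let $\Gamma=T\mathbb Z$ and $T_{\psi\otimes\varphi}=T/q$, where $q$ may be infinite. Let $S_n$ be $S_{\varphi^{\otimes n}}$ minus its minimum value.

A character of $\mathbb R/T\mathbb Z$ has mean one under $S_1$ if it is trivial on $G(\varphi)$. Otherwise its mean has modulus less than one. Hence $S_n\bmod T$ converges weakly to a variable $U$ that is uniform on $\{0,T/q,\dots,T-T/q\}$, or on $[0,T)$ if $q=\infty$. Summing geometric series, or integrating, gives
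$$\kappa_0:=\frac{(\mathbb Ee^{U/2})^2}{\mathbb Ee^U}=\frac{F(T)}{F(T/q)}.$$

For the upper bound, note that $\gamma$ is continuous and $T$-periodic. Approximating it uniformly by trigonometric polynomials shows that (10) converges to $\sup_c\mathbb E\gamma(U+c)$.

The maximizer $r(s)$ in the definition of $\gamma$ is the allowed value nearest to one. It is the unique allowed value in $[r_0,r_0e^{T/2})$, where $r_0=2/(1+e^{T/2})$. Thus $r=r(U+c)$ is distributed as a constant multiple of $e^{U/2}$, and
$$\mathbb E\gamma(U+c)=2\,\mathbb Er-\mathbb Er^2\le(\mathbb Er)^2/\mathbb Er^2=\kappa_0.$$

For the lower bound, multiply each Schmidt coefficient of $\varphi^{\otimes n}$ by the corresponding value of $e^{S_n\bmod T}$ and normalize. The resulting state has its group inside $T\mathbb Z$, so copies of $\psi$ approximate it by Lemma 2. Its fidelity with $\varphi^{\otimes n}$ is
$$\frac{\big(\mathbb Ee^{(S_n\bmod T)/2}\big)^2}{\mathbb Ee^{S_n\bmod T}}\longrightarrow\kappa_0.$$
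This completes the proof. ∎

## X. Proof of Theorem 7 (Mixed States)

### A. The Correlation Operator

We use a symmetric variant of quantum maximal correlation [13], [14]. Restrict to the supports, so that the marginals $\rho_1,\rho_2$ are invertible, and let $\Theta$ purify $\rho$. Equip the operators on $E_k$ with the inner product $\langle a,a'\rangle=\mathrm{Tr}[a^\dagger\rho_k^{1/2}a'\rho_k^{1/2}]$. In this section, $\|a\|$ denotes the associated norm. Put $\beta(a,b)=\mathrm{Tr}[\rho(a\otimes b)]$ and
$$h(\zeta)=\beta\big(\rho_1^{\zeta}a\rho_1^{-\zeta},\ \rho_2^{-\zeta}b\rho_2^{\zeta}\big).$$

We have $\beta(a,b)=\langle b^\dagger\Theta|a\Theta\rangle=\langle a^\dagger\Theta|b\Theta\rangle$. Applying Cauchy–Schwarz to these two expressions gives $|h|\le\|a\|\|b\|$ on the lines $\mathrm{Re}\,\zeta=\frac14$ and $\mathrm{Re}\,\zeta=-\frac14$, respectively. By the three-lines theorem, $|\beta(a,b)|\le\|a\|\|b\|$. Hence
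$$\langle a,\mathsf Ma\rangle=\max_{\|b\|=1}|\beta(a,b)|^2$$
defines an operator $0\le\mathsf M\le1$. The corresponding operator for $\rho^{\otimes m}$ is $\mathsf M^{\otimes m}$. Let $\mathcal F$ be the eigenspace of $\mathsf M$ for the eigenvalue one. It contains the identity.

**Lemma 10.** If $\rho$ contains no tilted pair, every element of $\mathcal F$ commutes with $\rho_1$. If $\rho$ has no common bit, $\mathcal F$ consists of scalars.

*Proof.* Take unit vectors $a\in\mathcal F$ and $b$ with $\beta(a,b)=1$. Decompose $a=\sum_ta_t$ orthogonally, with $\rho_1a_t\rho_1^{-1}=e^ta_t$, and decompose $b$ likewise.

By the maximum principle, $h\equiv1$. Its constant term gives $\sum_t\beta(a_t,b_t)=1$. Hence $\|b_t\|=\|a_t\|$ and $\beta(a_t,b_t)=\|a_t\|\|b_t\|$ for every $t$, so both Cauchy–Schwarz inequalities are tight for $(a_t,b_t)$. Fix a nonzero component $a_t$ and rename it $a$. For a suitable multiple $b$ of $b_t^\dagger$,
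$$a\Theta=b\Theta,\qquad a^\dagger\Theta=e^tb^\dagger\Theta. \tag{11}$$
The factor $e^t$ follows from $\|a^\dagger\Theta\|^2=e^t\|a\Theta\|^2$.

Suppose $t\ne0$. Then $a$ is nilpotent. Replace $(a,b,t)$ by $(a^j,b^j,jt)$, where $a^j$ is the last nonzero power. This preserves (11) and gives $a^2=b^2=0$.

From (11), $a^\dagger a\Theta=e^tbb^\dagger\Theta$, and the same identity holds for any function of these two Hermitian operators. Applying it to the inverse square root on their supports shows that the partial isometries $u,w$ in the polar decompositions of $a,b$ satisfy
$$u\Theta=e^{-t/2}w\Theta,\qquad u^\dagger\Theta=e^{t/2}w^\dagger\Theta,\qquad u^2=w^2=0.$$
It follows that $u^\dagger u\Theta=ww^\dagger\Theta$ and $uu^\dagger\Theta=w^\dagger w\Theta$. The first of these identities gives a common bit.

The projectors $u^\dagger u+uu^\dagger$ and $w^\dagger w+ww^\dagger$ also agree on $\Theta$. On their ranges, write $u=|0\rangle\langle1|\otimes1$ and $w=|1\rangle\langle0|\otimes1$. The projected state has the form $|00\rangle\chi_0+|11\rangle\chi_1$, and $u\Theta=e^{-t/2}w\Theta$ forces $\chi_1=e^{-t/2}\chi_0$. So $\rho$ contains a tilted pair.

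Finally, suppose $t=0$ and $a$ is not a scalar. By (11), the Hermitian operators $a+a^\dagger$ and $i(a-a^\dagger)$ act on $\Theta$ as Hermitian operators on $E_2$ do. One of them is not a scalar, and any of its spectral projectors gives a common bit. ∎

### B. A Comparison Inequality

Fix a target $\sum_i\sqrt{p_i}|ii\rangle$ and local channels $\Lambda_1,\Lambda_2$ acting on $\rho^{\otimes m}$. Put $a_{ij}=\Lambda_1^\dagger(|i\rangle\langle j|)$ and $b_{ij}=\Lambda_2^\dagger(|i\rangle\langle j|)$. The fidelity achieved is
$$\mathrm{Fid}=\sum_{i,j}\sqrt{p_ip_j}\,\mathrm{Tr}[\rho^{\otimes m}(a_{ij}\otimes b_{ij})].$$
Define the positive functional $\mathcal E(\mathsf R)=\sum_{i,j}\sqrt{p_ip_j}\langle a_{ij},\mathsf Ra_{ij}\rangle$.

Say that a state $\tau$ *represents* $\mathsf R$ if $\langle a',\mathsf Ra\rangle=\mathrm{Tr}[\tau(a\otimes\bar a')]$ for all $a,a'$. Here complex conjugation is taken in an eigenbasis of $\rho_1$ or its tensor power. In that case, $\mathcal E(\mathsf R)$ is the fidelity that $\Lambda_1\otimes\bar\Lambda_1$ obtains from $\tau$.

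The canonical purification of $\rho_1^{\otimes m}$ represents the identity, so $\mathcal E(1)\le1$. The same bound holds for the $b_{ij}$. Cauchy–Schwarz and Hölder's inequality now give
$$\mathrm{Fid}^2\le\mathcal E(\mathsf M^{\otimes m})\le\mathcal E(\mathsf R)^c\qquad\text{if }\mathsf R\ge0,\quad \mathsf M^{\otimes m}\le\mathsf R^c,\quad 0<c\le1. \tag{12}$$

### C. Proof of Part (b)

By Lemma 10, $\mathsf M$ has norm less than one on the orthogonal complement of the scalars. Let $\mathsf R$ equal $1$ on the scalars and $\delta$ on their complement. It is represented by the mixture of the canonical purification of $\rho_1$, with weight $\delta$, and $\rho_1\otimes\rho_1$, with weight $1-\delta$.

A full-rank product state lies in the interior of the separable states, so this mixture is separable for some $\delta>0$. Choose $c\in(0,1]$ with $\mathsf M\le\mathsf R^c$. Then $\mathsf M^{\otimes m}\le(\mathsf R^{\otimes m})^c$ for every $m$.

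A separable state has fidelity at most $p_{\max}^n$ with $\varphi^{\otimes n}$, where $p_{\max}<1$ is the largest Schmidt coefficient of $\varphi$. By (12), $f(\rho,\varphi^{\otimes n})\le p_{\max}^{cn/2}\to0$.

### D. Proof of Part (a)

If $\rho$ contains a tilted pair $\psi$, copies of $\rho$ yield any number of copies of $\psi$ with probability arbitrarily close to one. Theorem 6 then gives $\kappa_{\rm ET}(\rho)\ge F(T_\psi)>0$.

Otherwise, $\mathcal F$ commutes with $\rho_1$. Let $\lambda_z$ be the eigenvalues of $\rho_1^{\otimes m}$, and let $\mathsf R_m$ multiply $|z\rangle\langle z'|$ by $e^{-|\ln(\lambda_z/\lambda_{z'})|/2}$. This operator is represented by
$$\sum_{z,z'}\min\{\lambda_z,\lambda_{z'}\}|zz\rangle\langle z'z'|=\int_0^\infty|\xi_r\rangle\langle\xi_r|\,dr,\qquad\xi_r=\sum_{z:\lambda_z>r}|zz\rangle.$$
This state is a mixture of flat states; the decomposition is the one used in [26].

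The operator $\mathsf R_1$ is positive definite and equals the identity on $\mathcal F$. Hence $\mathsf M\le\mathsf R_1^c$ for some $c\in(0,1]$. By the triangle inequality in the exponent,
$$\mathsf M^{\otimes m}\le(\mathsf R_1^c)^{\otimes m}\le\mathsf R_m^c.$$
For non-flat $\varphi$, step 2 of Section IX shows that $\mathcal E(\mathsf R_m)\to0$ for the target $\varphi^{\otimes n}$ as $n\to\infty$, uniformly in $m$ and $\Lambda_1$. By (12), $\kappa(\rho,\varphi)=0$.

### E. Proof of Part (c)

For $\rho_{p,\mu}$ with $0\le\mu<1$, the space $\mathcal F$ consists of the diagonal matrices. The preceding argument therefore gives $\kappa_{\rm ET}=0$. It remains to consider the target $\Phi_d$ as $d\to\infty$.

For the lower bound, we use a single-excitation encoding, as in error filtration [27]. On a block of $d$ copies, each transmitter tests whether its string has Hamming weight one. The outcomes agree, and the test succeeds with positive probability. Distinct strings of weight one are at distance two, so success leaves the state
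$$\mu^2|\Phi_d\rangle\langle\Phi_d|+\frac{1-\mu^2}d\sum_j|jj\rangle\langle jj|.$$
Using the first successful block among many gives $f(\rho_{p,\mu},\Phi_d)\ge\mu^2$.

For the upper bound, let $|z-z'|$ denote Hamming distance and put
$$g_1(y)=\frac1d\sum_{i,j}\sum_{z,z'}\sqrt{\lambda_z\lambda_{z'}}\;y^{|z-z'|}\,|\langle z|a_{ij}|z'\rangle|^2=\sum_lw_ly^l,\qquad w_l\ge0.$$
Define $g_2$ from the $b_{ij}$ in the same way. Cauchy–Schwarz gives $\mathrm{Fid}\le\sqrt{g_1(\mu)g_2(\mu)}$.

For every $y\in[-1,1]$, the number $g_1(y)$ is the fidelity that $\Lambda_1\otimes\bar\Lambda_1$ obtains from $\rho_{p,y}^{\otimes m}$. Taking $y=1$ gives $\sum_lw_l\le1$. Taking $y=0$, where the state is separable, gives $w_0\le1/d$. Taking $y=-d^{-1/2}$ gives
$$0\le g_1(-d^{-1/2})\le\frac2d-\frac{w_1}{\sqrt d},$$
so $w_1\le2/\sqrt d$. Hence $g_1(\mu)\le\mu^2+3/\sqrt d$, and the same holds for $g_2$. Letting $d\to\infty$ gives $\kappa_{\rm EPR}=\mu^2$. ∎

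## XI. Conclusion and Discussion

On one-sided interference channels, the worst-case value of an unlimited supply of a finite-dimensional state equals its limiting conversion fidelity. This gives a worst-case answer to the question on noisy entanglement raised in [1], and the answer depends on the type of noise. Weakly dephased pairs retain almost all of the rates achievable with EPR pairs, uniformly over channels. Weakly depolarized pairs can lose almost half of the sum capacity. The result also limits the reduction to pure states in [1]: restricting further to maximally entangled states can cost a factor arbitrarily close to two.

The channels of Theorem 5 have very large alphabets and depend on the state, so they say nothing about how fast a fixed small channel loses its advantage under noise. Two questions remain open. One is the exact worst-case ratio of sum capacities when $0<\kappa<1$, which Remark 1 only brackets. The other is the value of $\kappa$ for the mixed states beyond two qubits that Theorem 7 does not settle.

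## Appendix: Proof of Lemma 2

We use the spectral distance of [28]. For a pure state $\alpha$ with Schmidt coefficients $p_i$, let $\nu_\alpha(s)=e^{-s}\,\#\{i:p_i>e^{-s}\}$. This is the density of $S_\alpha$ plus an independent exponential variable of mean one. If $\alpha$ and $\alpha'$ have ordered coefficients $p_i$ and $p_i'$, then aligning their Schmidt bases gives
$$\|\alpha-\alpha'\|^2\le\sum_i|p_i-p_i'|=\|\nu_\alpha-\nu_{\alpha'}\|_1.$$

Write $\nu_m=\nu_{\psi^{\otimes m}}$. The numbers $t$ with $\|\nu_m-\nu_m(\cdot-t)\|_1\to0$ form a group. It is closed, because this norm is at most $2|t|$ for every $m$.

The group contains each $\ln(p_i/p_j)$ of $\psi$. Indeed, condition on which copies have index in $\{i,j\}$ and on the indices of the other copies. Then $S_{\psi^{\otimes m}}$ is a constant plus $\ln(p_i/p_j)$ times a binomial variable. The number of trials tends to infinity in probability, so a unit shift changes the law of that variable by $o(1)$. Hence the group contains $G(\psi)$.

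All values of $S_\varphi$ lie in one coset $s+G(\psi)$. Choose integers $d,d'$ with $\ln(d/d')$ close to $s$. For large $m$, the states $\psi^{\otimes m}\otimes\Phi_d$ and $\psi^{\otimes m}\otimes\Phi_{d'}\otimes\varphi$ are then arbitrarily close up to local isometries.

Finally, measuring the Schmidt type of further copies of $\psi$ gives $\Phi_N$, where $N$ is known to both transmitters and tends to infinity in probability [29]. This state approximates $\Phi_d\otimes\Phi_{\lfloor N/d\rfloor}$, which supplies $\Phi_d$. ∎

## References

[1] J. Hawellek, A. Mohan, H. Aghaee and C. Deppe, "The interference channel with entangled transmitters," arXiv:2411.10067, 2024.

[2] Y. Quek and P. W. Shor, "Quantum and superquantum enhancements to two-sender, two-receiver channels," *Phys. Rev. A*, vol. 95, 052329, 2017.

[3] F. Leditzky, M. A. Alhejji, J. Levin and G. Smith, "Playing games with multiple access channels," *Nat. Commun.*, vol. 11, 1497, 2020.

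[4] A. Seshadri, F. Leditzky, V. Siddhu and G. Smith, "On the separation of correlation-assisted sum capacities of multiple access channels," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[5] U. Pereg, C. Deppe and H. Boche, "The multiple-access channel with entangled transmitters," arXiv:2303.10456.

[6] Y. Yao and S. A. Jafar, "The capacity region of the multiple access channel with non-signaling assistance," arXiv:2608.13860, 2026.

[7] M. Junge and C. Palazuelos, "Large violation of Bell inequalities with low entanglement," *Commun. Math. Phys.*, vol. 306, 2011.

[8] T. Vidick and S. Wehner, "More non-locality with less entanglement," arXiv:1011.5206.

[9] O. Lalonde, "Maximally entangled states are not complete for pseudo-telepathy," arXiv:2608.05378, 2026.

[10] L. Mančinska, "The right entanglement for perfect nonlocality and zero-error communication," arXiv:2610.06512, 2026.

[11] "Entanglement entropy is not all you need: Asymptotic conversion without communication," arXiv:2612.36987, 2026.

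[12] L. van Luijk, A. Stottmeister, R. F. Werner and H. Wilming, "Embezzlement of entanglement, quantum fields, and the classification of von Neumann algebras," arXiv:2401.07299.

[13] S. Beigi, "A new quantum data processing inequality," *J. Math. Phys.*, vol. 54, 082202, 2013.

[14] P. Delgosha and S. Beigi, "Impossibility of local state transformation via hypercontractivity," *Commun. Math. Phys.*, vol. 332, 2014.

[15] M. Qin and P. Yao, "Nonlocal games with noisy maximally entangled states are decidable," *SIAM J. Comput.*, vol. 50, 2021.

[16] S. Kundu and O. Lalonde, "Non-local games and communication complexity with noisy entanglement," arXiv:2609.05122, 2026.

[17] A. Coladangelo, "Parallel self-testing of (tilted) EPR pairs via copies of (tilted) CHSH," arXiv:1609.03687; *Quantum Inf. Comput.*, vol. 17, 2017.

[18] P. Baptista et al., "A mathematical foundation for self-testing: Lifting common assumptions," arXiv:2310.12662.

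[19] R. Renner, *Security of Quantum Key Distribution*, Ph.D. thesis, ETH Zürich, 2005.

[20] R. König, R. Renner and C. Schaffner, "The operational meaning of min- and max-entropy," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[21] A. El Gamal and Y.-H. Kim, *Network Information Theory*, Cambridge University Press, 2011.

[22] R. Jain, A. Pereszlényi and P. Yao, "A parallel repetition theorem for entangled two-player one-round games under product distributions," *Proc. CCC*, 2014.

[23] A. Chailloux and G. Scarpa, "Parallel repetition of entangled games with exponential decay via the superposed information cost," *Proc. ICALP*, 2014.

[24] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *Proc. SODA*, 2012.

[25] W. T. Gowers, "Decompositions, approximate structure, transference, and the Hahn–Banach theorem," *Bull. London Math. Soc.*, vol. 42, 2010.

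[26] T. Vidick, "Almost synchronous quantum correlations," *J. Math. Phys.*, vol. 63, 022201, 2022.

[27] N. Gisin, N. Linden, S. Massar and S. Popescu, "Error filtration and entanglement purification for quantum communication," *Phys. Rev. A*, vol. 72, 012338, 2005.

[28] U. Haagerup and E. Størmer, "Equivalence of normal states on von Neumann algebras and the flow of weights," *Adv. Math.*, vol. 83, 1990.

[29] C. H. Bennett, H. J. Bernstein, S. Popescu and B. Schumacher, "Concentrating partial entanglement by local operations," *Phys. Rev. A*, vol. 53, 2046, 1996.
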